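# Convergence Analysis of Stochastic Diffusion Search by a One-Step Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Nasuto and Bishop's convergence theorem for Stochastic Diffusion Search (SDS). The search space and the population are finite, the target can pass a test, and every other position can fail one. If the target is a perfect match, all agents almost surely settle on it, at a geometric rate. If it is not, the size of the largest active cluster almost surely never settles, but its expectation tends to a positive limit. The proof rests on one observation: with a fixed positive probability, a single iteration places every agent on the target, wherever the agents were before. No transition matrix and no theorem on Markov chains is needed.

## 1. Introduction

Several analyses have been proposed for Stochastic Diffusion Search, the pattern matching algorithm of Bishop [1]. Nasuto and Bishop [2] establish its convergence by means of a Markov chain which counts active agents. In [3] they use interacting Markov chains to study the steady state in a noiseless search space. Myatt, Bishop and Nasuto [4] ask how good a match must be to support a stable cluster in the presence of noise. Al-Rifaie and Bishop [5] survey the subject.

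The convergence theorem consists of Propositions 1–3 of [2], and the argument given there is the simplest earlier one known to us. It begins by computing a transition matrix, whose entries are double sums of products of binomial and multinomial probabilities. A perfect match is then treated by the theory of absorbing chains. An imperfect match is treated by showing that the matrix is primitive and applying the Perron–Frobenius theorem.

In this article we replace the matrix and both theories by a three-sentence lemma. We cut the run just before each test, where the state is merely a list of positions, and regard an iteration as a random map on such lists. With positive probability this map is constant, whether or not the match is perfect.

The general ideas involved are classical. The use of a state which can be reached from everywhere with probability bounded below is associated with Doeblin [6]. Composing random maps in reverse order is the principle of Letac [7], and it underlies the coupling from the past of Propp and Wilson [8]. Solis and Wets [9] and Rudolph [10] deduce the convergence of random searches from repeated chances of hitting the optimum. Our contribution is to identify the constant map in SDS and to derive the theorem from it. None of these works is needed to check the proofs.

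## 2. Stochastic Diffusion Search

Suppose that we seek the word MARKOV in a text. Each of a number of agents points to a possible starting position, and two phases alternate.

In the *test phase* each agent compares one randomly chosen letter of the word with the corresponding letter of the text. The agent is *active* if they agree and *inactive* otherwise. An agent pointing to MARKET is therefore active with probability 4/6, and one pointing to MARKOV is always active.

In the *diffusion phase* active agents stay where they are. Each inactive agent polls a random agent. It copies that agent's position if that agent is active, and otherwise draws a fresh position at random.

The *target* is the position sought: the word itself if it occurs, and its best instantiation if it does not.

## 3. Model

Let there be $M\ge 1$ agents and a finite set $S$ of positions. The *score* $t(s)$ of a position $s$ is the probability of passing a test there. The target $s^m$ has score $1-p^-$, where $p^-$ is the probability of a false negative. Throughout we assume that

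$$t(s^m)>0,\qquad t(s)<1\quad\text{for } s\ne s^m. \tag{1}$$

Both conditions are tacit in [2], and neither can simply be dropped. If all scores vanished, no agent would ever be active, and a second perfect match could hold all the agents forever.

We draw all the random choices of an iteration in advance, whether or not they will be used. The *input* of an iteration consists of $3M$ independent variables, three for each agent $i$:

- a number $U_i$, uniform on $(0,1)$;
- an agent $J_i$ to be polled, with any fixed distribution;
- a fresh position $V_i$, drawn from a fixed distribution (for instance the uniform one) which gives every position positive probability. We write $p_m=P\{V_i=s^m\}$.

An iteration starting from the positions $x=(x_1,\dots,x_M)$ then runs as follows.

> **Test.** Agent $i$ is active if and only if $U_i\le t(x_i)$.
>
> **Diffusion.** Agent $i$ stays at $x_i$ if it is active. Otherwise it moves to $x_{J_i}$ if $J_i$ is active, and to $V_i$ if $J_i$ is inactive.

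The inputs of iterations $1,2,\dots$ are independent and identically distributed. The initial positions are arbitrary, and independent of the inputs.

The *configuration* $C_n$ records the position and activity of every agent just after the test of iteration $n$. A configuration is *feasible* if it has no active agent at a position of score zero; no other configuration can occur. Let $z_n$ be the largest number of active agents sharing a position in $C_n$, and let $s_n^z$ be such a position.

This model contains that of [2]. There, $J_i$ is uniform on all $M$ agents, the disturbances have score $p^+$ and are drawn with total probability $p_d$, and the other non-target positions have score zero. Suppose that $C_n$ has $v$ active agents on the target and $w$ on disturbances. Given $C_n$, the agents take their next step independently. Active agents remain active with probability $1-p^-$ or $p^+$. An inactive agent becomes active on the target, or on a disturbance, with respective probabilities

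$$\Big[\frac vM+\Big(1-\frac{v+w}M\Big)p_m\Big](1-p^-),\qquad \Big[\frac wM+\Big(1-\frac{v+w}M\Big)p_d\Big]p^+ .$$

These are the transition rules of [2]. We will not use them again.

**Definition 1. Strong halting criterion.** A run satisfies the strong halting criterion if there are $a,b>0$ with $2b<M$ such that $|z_n-a|\le b$ for all sufficiently large $n$.

The version in [2] also requires $b\le a\le M-b$ and $|z_n-a|<b$, which, read literally, excludes even a run with $z_n=M$ forever. Any run which fails Definition 1 fails that version too.

## 4. Convergence of Stochastic Diffusion Search

Since $S$ is finite, we can fix $\theta\in(0,1)$ such that $t(s)\le\theta$ whenever $t(s)<1$. Call an iteration a *reset* if

$$U_i>\theta\quad\text{and}\quad V_i=s^m\qquad\text{for every agent } i.$$

This condition concerns only the input. Iterations are therefore resets independently of each other, each with probability

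$$\varepsilon=\big((1-\theta)\,p_m\big)^M\in(0,1).$$

**Lemma.** *After a reset every agent is on the target, whatever the positions were before.*

*Proof.* Since every $U_i$ exceeds $\theta$, an active agent must be at a position of score 1, which by (1) can only be $s^m$. Each agent $i$ ends either at the position of an active agent (itself or the one it polled) or at $V_i$. In both cases it ends at $s^m$. ∎

We take the perfect match first.

**Proposition 1.** *Assume (1) and $p^-=0$. Then for every $k\ge0$,*

$$P\{z_n=M\text{ and }s_n^z=s^m\text{ for all }n>k\}\ \ge\ 1-(1-\varepsilon)^k .$$

*In particular, almost surely $z_n=M$ and $s^z_n=s^m$ from some finite time on.*

*Proof.* With probability $1-(1-\varepsilon)^k$ one of the first $k$ iterations is a reset, and puts every agent on the target. There the agents pass every test, so they never move again. ∎

If the match is imperfect, all agents can fail together. The same mechanism can then send them to any positions we choose.

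**Proposition 2.** *Assume (1) and $p^-\ne0$. For each feasible configuration $c$ there is $\delta_c>0$ such that $P\{C_n=c\}\ge\delta_c$ for all $n\ge2$, and almost surely $C_n=c$ infinitely often. Consequently the strong halting criterion fails almost surely, and*

$$\limsup_{n\to\infty}P\{|z_n-a|\le b\}<1\qquad\text{whenever } 2b<M.$$

*Proof.* Let $y_i$ be the position of agent $i$ in $c$. Let $A_n$ be the event that

- in iteration $n-1$, $U_i>\theta$ and $V_i=y_i$ for all $i$;
- in iteration $n$, $U_i\le t(y_i)$ for exactly those agents $i$ which are active in $c$.

All scores are now at most $\theta$. So on $A_n$ every agent $i$ fails in iteration $n-1$ and moves to $y_i$, and then $C_n=c$. The probability $\delta_c=P(A_n)$ does not depend on $n$, and it is positive because $c$ is feasible and all scores are below 1. The events $A_2,A_4,\dots$ are independent, so almost surely infinitely many of them occur.

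Now let $c$ have all agents on the target, either all inactive or all active. This gives $z_n=0$ or $z_n=M$ respectively, and no interval of length $2b<M$ contains both values. ∎

Although individual runs do not settle in this case, their distribution does.

**Proposition 3.** *Assume (1), with $p^-$ zero or not. The distribution of $C_n$ converges to a limit which does not depend on the initial positions. Moreover SDS converges in the weak sense: there is a number $a\ge\varepsilon M(1-p^-)>0$ such that*

$$|Ez_n-a|\le M(1-\varepsilon)^{n-1}\qquad\text{for all } n\ge1.$$

*Proof.* For a list of positions $x$, let $G_k(x)$ be the configuration after the test, and $F_k(x)$ the list of positions after the diffusion, when the $k$th input is applied to $x$. If $x$ is the initial list, then

$$C_n=G_n\circ F_{n-1}\circ\dots\circ F_1(x).$$

Reversing the order of the first $n$ inputs does not change their joint distribution. So $C_n$ has the same distribution as

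$$C_n'=G_1\circ F_2\circ\dots\circ F_n(x).$$

Let $T$ be the least $k\ge2$ for which the $k$th input gives a reset. By the Lemma $F_T$ is a constant map. Hence $C'_T$ does not depend on $x$, and $C_n'=C_T'$ for all $n\ge T$. For every function $f$ from configurations to $[0,1]$ it follows that

$$|Ef(C_n)-Ef(C_T')|\le P\{T>n\}=(1-\varepsilon)^{n-1}.$$

Indicator functions give the convergence of the distribution. The function with $f(C_n)=z_n/M$ gives the stated bound, with $a=M\,Ef(C'_T)$.

Finally, given that iteration $n-1$ is a reset, $z_n$ counts the successes in $M$ tests at the target. Thus $Ez_n\ge\varepsilon M(1-p^-)$ for $n\ge2$, and the limit $a$ obeys the same bound. ∎

Propositions 1–3 contain the propositions with the same numbers in [2], where the assertion $s_n^z=s^m$ is understood to hold for large $n$. They also give the ergodicity obtained there along the way. When $p^-\ne0$, each feasible configuration $c$ has limiting probability at least $\delta_c$. Therefore every attainable pair $(v,w)$, and every value $0,\dots,M$ of $z_n$, has positive limiting probability and almost surely recurs infinitely often.

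The argument also settles two points left open in [2]. First, a chain with a unique absorbing state need not reach that state from everywhere, and the Lemma shows that SDS does. Second, the pair $(v,w)$ does not determine $z_n$ when there are several disturbances, because the $w$ agents may or may not share a position. The configuration $C_n$ does determine it.

**Remark.** The constant $\varepsilon$ is exponentially small in $M$. For $p^-=0$ and $J_i$ uniform on all agents, a bound that scales better comes from resetting one agent at a time. If $U_i>\theta$, $J_i=i$ and $V_i=s^m$, then agent $i$ either is on the target already, or fails, polls itself and moves there. It then stays forever. So the probability that some agent is off the target after $k$ iterations is at most

$$M\Big(1-\frac{(1-\theta)\,p_m}{M}\Big)^k .$$

## Conclusion

We have derived the convergence theorem for SDS, under the non-degeneracy conditions (1), from the fact that one iteration can erase the past. With a perfect match, the first reset ends the search. With an imperfect match, the population is wiped out and rebuilt infinitely often, so runs keep fluctuating while their distribution converges.

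The proof allows each disturbance its own score and works for any fixed polling distribution, with or without self-polling. Its rates are explicit but are not claimed to be sharp. The growth of the halting time with the size of the search space, which [2] examines by simulation, is a separate question and is not addressed here.

## References

[1] Bishop J M 1989 Stochastic searching networks *Proc. 1st IEE Conference on Artificial Neural Networks* (London) pp 329–331

[2] Nasuto S J and Bishop J M 1999 Convergence analysis of Stochastic Diffusion Search *Parallel Algorithms and Applications* **14**(2) pp 89–107

[3] Nasuto S J and Bishop J M 2015 Steady state resource allocation analysis of the Stochastic Diffusion Search *Biologically Inspired Cognitive Architectures* **12** pp 65–76 (arXiv:cs/0202007)

[4] Myatt D R, Bishop J M and Nasuto S J 2004 Minimum stable convergence criteria for Stochastic Diffusion Search *Electronics Letters* **40**(2) pp 112–113

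[5] al-Rifaie M M and Bishop J M 2013 Stochastic Diffusion Search review *Paladyn, Journal of Behavioral Robotics* **4**(3) pp 155–173

[6] Doeblin W 1938 Exposé de la théorie des chaînes simples constantes de Markoff à un nombre fini d'états *Revue Mathématique de l'Union Interbalkanique* **2** pp 77–105

[7] Letac G 1986 A contraction principle for certain Markov chains and its applications *Contemporary Mathematics* **50** pp 263–273

[8] Propp J G and Wilson D B 1996 Exact sampling with coupled Markov chains and applications to statistical mechanics *Random Structures and Algorithms* **9** pp 223–252

[9] Solis F J and Wets R J-B 1981 Minimization by random search techniques *Mathematics of Operations Research* **6**(1) pp 19–30

[10] Rudolph G 1996 Convergence of evolutionary algorithms in general search spaces *Proc. IEEE International Conference on Evolutionary Computation* pp 50–54
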